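\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tq}{tq}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\st}[1]{[\![#1]\!]}

\begin{document}
\title[Magnetic controllability of ideal magnetohydrodynamic flows]{Global exact controllability of smooth ideal incompressible magnetohydrodynamic flows by localized magnetic controls alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that ideal incompressible magnetohydrodynamics can be controlled exactly, in any time, without a force in the momentum equation and without inflow or outflow. On the torus, an electromotive force supported in an arbitrarily small open set joins two smooth states if and only if their mean velocities and their mean magnetic fields agree. In a smooth bounded domain of any topology, it joins any two smooth states with the same magnetic fluxes, provided that the control region meets each boundary component and that the magnetic field may cross the wall inside this region. The main ingredient is a replacement theorem: a localized force that is the divergence of a localized symmetric stress can be exchanged exactly for an electromotive force, without changing the solution outside the control region. It is proved by a Nash iteration which converges in $C^\infty$.
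\end{abstract}
\maketitle

\section*{Introduction}
Coron \cite{Cor96} and Glass \cite{Gl} proved by the return method \cite{Cor92} that a perfect incompressible fluid is globally exactly controllable. For ideal magnetohydrodynamics (MHD), the first result of this type is due to Rissel and Wang \cite{RW}, who treated a planar duct with an additional gradient force in the induction equation. Their work was continued in \cite{KNV,Ri,KO}. In all of these articles the fluid is moved mechanically: it is pumped through the boundary or pushed by a body force. A conducting fluid, however, also responds to electromagnetic actuation. The aim of this article is to show that this actuation suffices for exact controllability, even when it is confined to a small region.

Let $d\ge2$. We consider two geometries:
\begin{itemize}
\item[(W)] $\Omega$ is a bounded connected open subset of $\R^d$ or of $(\R/L_0\Z)\times\R^{d-1}$, with smooth boundary $\Gamma$ and outward unit normal $n$. Periodic ducts are included.
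\item[(T)] $\Omega=\T^d=\R^d/\Z^d$ and $\Gamma=\emptyset$.
\end{itemize}
The velocity $u$, the magnetic field $H$ and the total pressure $p$ obey
\begin{equation}\label{mhd}
\begin{cases}
\partial_tu+(u\cdot\nabla)u-(H\cdot\nabla)H+\nabla p=f&\text{in }\Omega\times(0,T),\\
\partial_tH+(u\cdot\nabla)H-(H\cdot\nabla)u=\dv E&\text{in }\Omega\times(0,T),\\
\dv u=\dv H=0&\text{in }\Omega\times(0,T),\\
u\cdot n=0&\text{on }\Gamma\times(0,T).
\end{cases}
\end{equation}
Here $E$ is an antisymmetric matrix field and $(\dv E)_i=\sum_j\partial_jE_{ij}$. For $d=3$, the term $\dv E$ is the curl of an electromotive force applied in Ohm's law. The objective is to achieve
\begin{equation}\label{ends}
(u,H)(\cdot,0)=(u_0,H_0),\qquad (u,H)(\cdot,T)=(u_T,H_T)
\end{equation}
with $f=0$ and with $E$ supported in a given relatively open set $\omega\subset\overline\Omega$.

The difficulty is visible in the Els\"asser variables $z^\pm=u\pm H$. In \cite{RW}, each of $z^+$ and $z^-$ has a control of its own. When $f=0$, they receive the same control with opposite signs.

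\section{Main results and outline of the work}
Smooth means $C^\infty$ up to the boundary. Elements of $C_c^\infty(\omega\times(0,T))$ need not vanish on $\Gamma\cap\omega$. We write $(a\otimes b)_{ij}=a_ib_j$, $a\wedge b=a\otimes b-b\otimes a$ and $(\nabla a)_{ij}=\partial_ja_i$. Let
\[
\V=\{g\in C^\infty(\overline\Omega;\R^d):\ \dv g=0,\ g\cdot n=0\text{ on }\Gamma\}.
\]
Let $\Pi$ be the $L^2$-orthogonal projection onto the finite-dimensional space of curl-free elements of $\V$. In case (T), $\Pi g$ is the mean of $g$. In case (W), it encodes the fluxes of $g$ through the cuts of $\Omega$, and $\Pi=0$ if $\Omega$ is simply connected.

A \emph{magnetically controlled trajectory} is a smooth solution of \eqref{mhd} on $\overline\Omega\times[0,T]$ with
\[
f=0,\qquad E\in C_c^\infty(\omega\times(0,T)),\qquad H\cdot n\in C_c^\infty((\Gamma\cap\omega)\times(0,T)).
\]

\begin{thrm}\label{thmW}
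In case \textup{(W)}, let $\omega$ meet every connected component of $\Gamma$. Let $T>0$ and $u_0,H_0,u_T,H_T\in\V$ with $\Pi H_0=\Pi H_T$. Then there is a magnetically controlled trajectory satisfying \eqref{ends}. If the components of $\omega$ are simply connected, the condition $\Pi H_0=\Pi H_T$ is also necessary.
\end{thrm}

\begin{thrm}\label{thmT}
In case \textup{(T)}, let $\omega$ be any nonempty open set, $T>0$ and $u_0,H_0,u_T,H_T\in\V$. A magnetically controlled trajectory satisfying \eqref{ends} exists if and only if $\Pi u_0=\Pi u_T$ and $\Pi H_0=\Pi H_T$.
\end{thrm}

Both results rest on a local statement, in which we allow a viscosity $\nu\ge0$. A \emph{perturbation} is a smooth triple $Z=(\Psi,A,\pi)$, where $\pi$ is scalar, $\Psi$ and $A$ are antisymmetric matrix fields, and $\Psi n=0$ on $\Gamma$. It generates the divergence-free fields $v=\dv\Psi$ and $b=\dv A$, and $v\cdot n=0$ on $\Gamma$. Adding $(v,b,\pi)$ to $(u,H,p)$ changes the left side of the momentum equation by
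\begin{equation}\label{N}
\begin{aligned}
\mathcal N_{u,H}(Z)&=(\partial_t-\nu\Delta)v+\dv S(v,b)+\nabla\pi,\\
S(v,b)&=u\otimes v+v\otimes u+v\otimes v-H\otimes b-b\otimes H-b\otimes b.
\end{aligned}
\end{equation}

\begin{thrm}[Replacement theorem]\label{thmR}
Let $\omega\subset\overline\Omega$ be relatively open, let $\nu\ge0$, and let $u,H$ be smooth vector fields on $\overline\Omega\times[0,T]$. For every symmetric matrix field $R\in C_c^\infty(\omega\times(0,T))$ there is a perturbation $Z\in C_c^\infty(\omega\times(0,T))$ such that
\[
\dv R+\mathcal N_{u,H}(Z)=0.
\]
\end{thrm}

No smallness or nondegeneracy is required of $u$, $H$ or $R$. Every force supported in a small neighborhood of a boundary point has the form $\dv R$. In an interior cube, the same is true of forces without net force and net torque (Lemma~\ref{antidiv}).

\begin{rmrk}
The controls are $E$ and, in case (W), the trace of $H$ on $\Gamma\cap\omega$. Together with the initial state they determine the trajectory. Indeed, the difference $(v,b)$ of two trajectories with the same controls satisfies
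\[
\frac{d}{dt}\int_\Omega(|v|^2+|b|^2)\le C\int_\Omega(|v|^2+|b|^2)+2\int_\Gamma(H\cdot n)\,v\cdot b,
\]
and at each point of $\Gamma$ either $H\cdot n=0$ or $b=0$.
\end{rmrk}

\begin{rmrk}
The two provisions at the wall in Theorem~\ref{thmW} cannot be dropped in general. If $\omega$ misses a component of $\Gamma$ and $H_0=0$, then $H$ remains zero near this component, by transport. If $d=2$, $f=0$ and $H\cdot n=0$ on a whole component, then the tangential part of $\partial_tu$ there is the tangential derivative of $\frac12(|H|^2-|u|^2)-p$. The circulation of $u$ along this component is then conserved.
\end{rmrk}

\begin{rmrk}
Our states are smooth, whereas \cite{RW,KNV,Ri,KO} allow finite regularity. The controls are highly oscillatory, and we do not estimate their cost.
\end{rmrk}

\subsection{Related literature and outline of the proofs}
Kukavica, Novack and Vicol \cite{KNV} characterized the null controllable states in the duct and removed the additional force of \cite{RW} for them. Rissel \cite{Ri} treated simply and doubly connected planar domains with vanishing magnetic flux, and listed equal nonzero fluxes as an open problem. Kukavica and O\.za\'nski \cite{KO} studied boundary controllability in general two- and three-dimensional domains. These works control both the velocity and the magnetic field.

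Closest to our question is the article of De Nitti, Rissel and Xu \cite{DRX}, who ask whether electromagnetic forcing alone can control MHD. They prove \emph{approximate} controllability on $\T^3$ for states of zero mean, in the ideal case as well, and they steer the velocity by the Lorentz force of large magnetic fields. Their controls involve only a few scalar functions of time. However, their magnetic forcing either is not localized, or is supported in a sheet and accompanied by a force in the momentum equation. Approximate controllability of viscous resistive MHD through the momentum equation alone is studied in \cite{LTW}.

We first control the system with both $f$ and $E$, and then remove $f$. This is the plan of the fictitious control method \cite{CL,ACO}, in which the unwanted control is removed by algebraic solvability near a nondegenerate trajectory. Here the obstacles are the following.
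\begin{itemize}
\item The force to be removed is large, and the linearized Lorentz force vanishes along the return method trajectory, where $H=0$.
\item The pressure is nonlocal, whereas the solution must remain unchanged outside $\omega$.
\item If $\Pi H_0\ne0$, the magnetic field cannot be flushed out. Thus the reduction to the Euler equations used in \cite{KNV,Ri,KO} is unavailable.
\end{itemize}
For the first two points, we cancel $R$ by the averaged Maxwell stress of magnetic waves, as in the constructions of Nash \cite{Na} and of De Lellis and Sz\'ekelyhidi \cite{DLS}. Such iterations normally produce rough solutions. In $\omega$, however, the induction equation imposes no dispersion relation. The waves may therefore oscillate much faster in time than in space, and all oscillating errors can be absorbed by $\partial_tv$. Combined with an inner iteration of the type introduced by K\"all\'en \cite{Ka}, this gives steps of arbitrarily high accuracy, and hence convergence in $C^\infty$. For the third point, we control the linearized Els\"asser system up to a small smoothing error and use a Nash--Moser iteration \cite{Mo}.

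Section~\ref{sec2} collects auxiliary results. In Section~\ref{sec3}, Theorems~\ref{thmW} and~\ref{thmT} are deduced from Theorem~\ref{thmR} and a local result with two controls. The latter is proved in Section~\ref{sec4}, and Theorem~\ref{thmR} in Section~\ref{sec5}.

\section{Preparations and notations}\label{sec2}
We denote by $\|\cdot\|_k$ the Sobolev norm of order $k$ on $\Omega$, and by $|\cdot|_k$ the $C^k$ norm in all variables. The Leray projection $P$ and $Q=I-P$ are bounded for each norm $\|\cdot\|_k$.

If $A$ is antisymmetric and $An=0$ on $\Gamma$, then $\dv A$ is orthogonal to all curl-free fields. Hence $\dv A\in\V\cap\ker\Pi$. In particular,
\begin{equation}\label{bracket}
(a\cdot\nabla)b-(b\cdot\nabla)a=\dv(b\wedge a)\in\V\cap\ker\Pi\qquad(a,b\in\V).
\end{equation}
Conversely, the Hodge decomposition \cite[Chapter 2]{Sch} provides a linear map $\mathcal G$ from $\V$ to antisymmetric matrix fields such that
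\[
g=\dv\mathcal Gg+\Pi g,\qquad(\mathcal Gg)n=0\text{ on }\Gamma,\qquad\|\mathcal Gg\|_{k+1}\le C_k\|g\|_k.
\]
For a smooth function $\zeta$, put $\mathcal C_\zeta g=\dv(\zeta\mathcal Gg)$. Then, for $k\ge0$,
\begin{equation}\label{comm}
\|\mathcal C_\zeta g-\zeta g\|_{k+1}\le C_k\|g\|_k,\qquad\|\zeta QF-Q(\zeta F)\|_{k+1}\le C_k\|F\|_k.
\end{equation}
The first bound is immediate. For the second, write $QF=\nabla\varphi$ with $\int\varphi=0$. The commutator equals $-P(\varphi\nabla\zeta)-\nabla\psi$, where $\Delta\psi=\nabla\zeta\cdot PF$ and $\partial_n\psi=0$.

An \emph{interior box} is a closed cube in $\Omega$ with side $2r$. A \emph{wall box} is a set $\{|y'|_\infty\le r,\ 0\le y_d\le r\}$ near which, after a rigid motion, $\Omega$ is given by $y_d>0$. Here
\begin{equation}\label{flat}
y=(y',y_d)=(x',x_d-\gamma(x')),\qquad\gamma\in C_c^\infty(\R^{d-1}).
\end{equation}
For a box $K$ and small $\sigma\ge0$, the box $K^\sigma$ is obtained by replacing $r$ with $r+\sigma$.

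\begin{lmm}\label{antidiv}
For each box $K$ there is a linear operator $\mathcal R$ with the following property. Let $f$ be smooth and supported in $K^\sigma$. If $K$ is interior, assume $\int f\,dx=0$ and $\int x\wedge f\,dx=0$. Then $\mathcal Rf$ is symmetric and supported in $K^\sigma$, $\dv\mathcal Rf=f$, and $|\mathcal Rf|_k\le C_k|f|_{k+1}$, uniformly for small $\sigma$.
\end{lmm}
\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For a wall box, put $\mathcal If=-\int_{x_d}^\infty f$ and $g=\mathcal If$, and take
\[
\mathcal Rf=g\otimes\mathbf e_d+\mathbf e_d\otimes g-(\mathcal I\dv g)\,\mathbf e_d\otimes\mathbf e_d.
\]
For $K=[-r,r]^d$, fix $\phi_1\in C_c^\infty(-r,r)$ of integral one, and set
\[
\mathcal A_ig=\phi_1(x_i)\int g\,dx_i,\qquad\mathcal J_ig=\int_{-\infty}^{x_i}(I-\mathcal A_i)\mathcal A_1\cdots\mathcal A_{i-1}g.
\]
These operators preserve support in $K^\sigma$, and $\sum_i\partial_i\mathcal J_ig=g$ if $\int g=0$. Let $M_{ij}=\mathcal J_jf_i$. The matrix $\int M_{ij}=-\int x_jf_i$ is symmetric. With $N_{ijk}=\frac12\mathcal J_k(M_{ij}-M_{ji})$ we may therefore take
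\[
(\mathcal Rf)_{ij}=\tfrac12(M_{ij}+M_{ji})+\sum_k\partial_k(N_{ikj}+N_{jki}).\qedhere
\]
\end{proof}

To construct the trajectories in Theorems~\ref{thmW} and~\ref{thmT} we may shrink $\omega$. For this purpose, in case (W), we let $\omega$ be the union of the relative interiors of disjoint wall boxes, one on each component of $\Gamma$. In case (T), we let $\omega=(-r,r)^d$ with $r<1/2$, and write
\[
\tq(f)=\iint x\wedge f\,dx\,dt
\]
for the total torque of a force supported in $\omega$. Let $\omega_0$ be the set of the same type with $r$ halved.

The next lemma adapts the flushing flows of \cite{Cor96,Gl}.

\begin{lmm}\label{return}
There is $F\in C_c^\infty(\omega_0\times(0,1))$ such that $U=PF$ and its flow $Y_t$ have the following properties.
\begin{enumerate}
\item There are a finite relatively open cover $(O_i)$ of $\overline\Omega$ and nondegenerate compact intervals $I_i\subset(0,1)$ with $Y_t(O_i)\subset\omega_0$ for $t\in I_i$.
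\item The fields $\Xi=\nabla U-(\nabla U)^{\sf T}$ and $f_*=\partial_tF+\Xi U$ belong to $C_c^\infty(\omega_0\times(0,1))$, and $\partial_tU+P((U\cdot\nabla)U)=Pf_*$.
\item In case \textup{(T)}, $\int U\,dx=\int f_*\,dx=0$ and $\tq(f_*)=0$. Moreover, for no vector $e\ne0$ does $(e\cdot\nabla)U$ vanish identically outside $\overline\omega_0$.
\end{enumerate}
\end{lmm}
\begin{proof}
Property (2) holds for every $F$, since $U-F$ is a gradient. Let $\mathcal F=C_c^\infty(\omega_0\cap\Omega;\R^d)$, restricted to fields of zero mean in case (T). We claim that $\{PF(x):F\in\mathcal F\}$ is $\R^d$ for $x\in\Omega$, and is the tangent space of $\Gamma$ for $x\in\Gamma$.

Let $e$ be orthogonal to this space. By the $W^{2,q}$ estimate for the Neumann problem, with $q>d$, there is $\kappa\in L^{q'}(\Omega)$ such that $e\cdot\nabla\varphi(x)=\int\kappa\Delta\varphi$ whenever $\partial_n\varphi=0$. The function $\kappa$ is harmonic in $\Omega\setminus\{x\}$. For $F\in\mathcal F$ supported away from $x$ we get $\int\kappa\dv F=0$. Thus $\nabla\kappa$ is zero on a ball in case (W), and constant on a ball in case (T). By analyticity, and periodicity in case (T), $\kappa$ is constant. Hence $e\cdot\nabla\varphi(x)=0$ whenever $\partial_n\varphi=0$, which proves the claim.

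Consequently, the orbits of the flows of the fields $PF$ are open in $\Omega$ or in $\Gamma$. By connectedness, finitely many of these flows bring any given point, and a neighborhood of it, into $\omega_0$. Cover $\overline\Omega$ by finitely many such neighborhoods. For each in turn, run the flows with smooth compactly supported speeds, pause, and run them backward. This gives (1).

In case (T), let $G$ be the periodic Green function and fix $x\notin\overline\omega_0$. Suppose that $(e\cdot\nabla)PF(x)=0$ for all $F\in\mathcal F$. Then $\nabla^2\partial_eG$ is constant on an open set, hence on $\T^d\setminus\{0\}$, and the singularity of $G$ forces $e=0$. Appending finitely many fields to $U$ thus gives the last assertion of (3). The means of $U$ and $f_*$ vanish by construction. Finally, a reflection $D=\operatorname{diag}(\pm1)$ turns $\tq(f_*)$ into $D\tq(f_*)D$, and these $2^d$ matrices add up to zero. We concatenate the $2^d$ reflected copies of $U$, the original one first, and rescale the time interval to $[0,1]$.
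\end{proof}

\section{Proofs of the main results}\label{sec3}
A pair $c=(f,E)\in C_c^\infty(\omega\times(0,1))$ is called \emph{admissible} if $E$ is antisymmetric, $En=0$ on $\Gamma$ and, in case (T),
\begin{equation}\label{balance}
\int f(x,t)\,dx=0\ \text{ for all }t,\qquad\tq(f)=0.
\end{equation}

\begin{prpstn}\label{local}
Let $u_0,H_0,u_1,H_1\in\V$ satisfy $\Pi H_0=\Pi H_1$, and also $\Pi u_0=\Pi u_1$ in case \textup{(T)}. For every sufficiently small $\epsilon>0$ there are an admissible pair $(f,E)$ and a smooth $\V^2$-valued solution $(u,H)$ of \eqref{mhd} on $[0,1]$ which joins $\epsilon(u_0,H_0)$ to $\epsilon(u_1,H_1)$.
\end{prpstn}

We take Proposition~\ref{local} and Theorem~\ref{thmR} for granted in this section.

\begin{proof}[Proof of Theorems~\ref{thmW} and~\ref{thmT}]
\emph{Step 1. Necessity.} On the torus the means are conserved. In case (W), let $h\in\V$ be curl-free. If the components of $\omega$ are simply connected, then $h=\nabla\varphi$ on $\omega$. Choose $\zeta\in C_c^\infty(\omega)$ such that $\tilde h=h-\nabla(\zeta\varphi)$ vanishes near the supports of $E$ and $H\cdot n$. Then
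\[
\frac d{dt}\int_\Omega H\cdot\tilde h=\int_\Omega\dv(u\wedge H)\cdot\tilde h=\int_\Gamma(H\cdot n)\,u\cdot\tilde h=0.
\]
Since $H_0$ and $H_T$ are orthogonal to gradients, $\int H_0\cdot h=\int H_T\cdot h$.

\emph{Step 2. A trajectory with two controls.} Put $\bar H=\Pi H_0$. Put $\bar u=0$ in case (W) and $\bar u=\Pi u_0$ in case (T). Then $(\bar u,\bar H)$ is an unforced steady state. The system is invariant under
\[
(u,H,p,f,E)\mapsto(\epsilon^{-1}u,\epsilon^{-1}H,\epsilon^{-2}p,\epsilon^{-2}f,\epsilon^{-2}E)(x,t/\epsilon).
\]
For small $\epsilon<T/2$, Proposition~\ref{local} therefore joins $(u_0,H_0)$ to $(\bar u,\bar H)$ on $[0,\epsilon]$, and $(\bar u,\bar H)$ to $(u_T,H_T)$ on $[T-\epsilon,T]$. In between we remain at the steady state. The controls vanish near the junctions, so all time derivatives match there. We obtain a smooth solution of \eqref{mhd}--\eqref{ends} with $H\cdot n=0$ and $f,E\in C_c^\infty(\omega\times(0,T))$. In case (T) it satisfies \eqref{balance}.

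\emph{Step 3. Removal of the force.} Adding a perturbation $Z\in C_c^\infty(\omega\times(0,T))$ gives another solution of \eqref{mhd}--\eqref{ends}. With $\nu=0$ in \eqref{N}, its controls are
\[
f+\mathcal N_{u,H}(Z),\qquad E+\partial_tA+(H+b)\wedge(u+v)-H\wedge u.
\]
These, and the normal trace of the magnetic field, are compactly supported in $\omega\times(0,T)$.

In case (W), Lemma~\ref{antidiv}, applied in slightly smaller boxes, gives $f=\dv R$ with symmetric $R\in C_c^\infty(\omega\times(0,T))$. Theorem~\ref{thmR} then provides a perturbation after which the force is zero.

In case (T), note that
\begin{equation}\label{angular}
\int\mathcal N_{u,H}(Z)\,dx=0,\qquad\int x\wedge\mathcal N_{u,H}(Z)\,dx=2\frac d{dt}\int\Psi\,dx.
\end{equation}
Fix $\phi\in C_c^\infty(\omega)$ of integral one. We first add $Z=(\Psi,0,0)$ with
\[
\Psi(x,t)=-\frac12\phi(x)\int_0^t\!\!\int\tilde x\wedge f(\tilde x,s)\,d\tilde x\,ds,
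\]
which has compact support by \eqref{balance}. The new force has zero mean and zero torque at every time. We conclude by Lemma~\ref{antidiv} and Theorem~\ref{thmR} as before.
\end{proof}

\section{Proof of the local controllability result}\label{sec4}
For pairs $z=(z^+,z^-)$ and $w=(w^+,w^-)$ in $\V^2$, and for admissible $c=(f,E)$, set
\[
\mathcal B(z,w)^\pm=P((z^\mp\cdot\nabla)w^\pm),\qquad\hat c^{\,\pm}=Pf\pm\dv E.
\]
For $z^\pm=u\pm H\in\V$, the system \eqref{mhd} is equivalent to
\[
\Phi(z,c):=\partial_tz+\mathcal B(z,z)-\hat c=0.
\]
No gradient appears in the induction equation, because of \eqref{bracket}. Let $\X\subset\V^2$ be the subspace defined by $\Pi w^+=\Pi w^-$ in case (W), and by $\Pi w^\pm=0$ in case (T). Both $\mathcal B(z,z)$ and $\hat c$ lie in $\X$.

The linearization $\mathcal L_zw=\partial_tw+\mathcal B(z,w)+\mathcal B(w,z)$ can be written, again by \eqref{bracket}, as
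\begin{equation}\label{lin}
(\mathcal L_zw)^\pm=(\partial_t+z^\mp\cdot\nabla)w^\pm+P((w^\mp\cdot\nabla)z^\pm)-Q((w^\pm\cdot\nabla)z^\mp).
\end{equation}
This is transport along tangent fields plus an operator that is bounded on every Sobolev space. Its Cauchy problem thus has a unique smooth solution in both time directions. For data and sources in $\V^2$, the part $Qw$ solves
\[
\partial_tQw^\pm+Q\big((z^\mp\cdot\nabla)Qw^\pm-(Qw^\pm\cdot\nabla)z^\mp\big)=0,
\]
so it vanishes by an $L^2$ estimate. For data and sources in $\X$, the solution stays in $\X$. We write $\mathcal T_zr=w(0)$, where $\mathcal L_zw=r$ and $w(1)=0$.

Let $(\chi_i)$ be a smooth partition of unity subordinate to $(O_i)$. Let $\beta_i(t)$ be smooth, equal to $1$ before $I_i$ and to $0$ after $I_i$. Put $z_*=(U,U)$.

\subsection{Linearization at the return method trajectory}
The decomposition in the next proof is the one used for linearized Euler equations in \cite{CMS}.

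\begin{lmm}\label{ref}
For every $g\in\X$ there is an admissible $c$ with $\mathcal T_{z_*}\hat c=g$.
\end{lmm}
\begin{proof}
With $w^\pm=v\pm b$ and $g^\pm=v_0\pm b_0$, we must drive to zero the solutions of
\[
\partial_tv+P((U\cdot\nabla)v+(v\cdot\nabla)U)=Pf,\qquad\partial_tb+(U\cdot\nabla)b-(b\cdot\nabla)U=\dv E.
\]
Define $E_i$ by $E_i(Y_t,t)=\nabla Y_t\,(\chi_i\mathcal Gb_0)\,(\nabla Y_t)^{\sf T}$. It is antisymmetric, supported in $Y_t(O_i)$, and $E_in=0$. Since $Y_t$ preserves volume, $\dv E_i$ is the push-forward of $\mathcal C_{\chi_i}b_0$, and it solves the homogeneous equation for $b$. As $\Pi b_0=0$, we may take $b=\sum\beta_i\dv E_i$ and $E=\sum\beta_i'E_i$.

The operator $\mathcal Dm=\partial_tm+(U\cdot\nabla)m+(\nabla U)^{\sf T}m$ maps gradients to gradients. Hence, for any smooth $m$, the field $v=Pm$ solves the first equation with the force
\[
f[m]=\mathcal Dm+\Xi Pm.
\]
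Take $m=\sum\beta_im_i$, where $\mathcal Dm_i=0$ and $m_i(0)=\chi_iv_0$. Then $f[m]\in C_c^\infty(\omega\times(0,1))$. This finishes case (W).

In case (T), $\int m\,dx$ vanishes near $t=0$ and $t=1$. Replace $m$ by $m-\phi\int m\,dx$, with $\phi\in C_c^\infty(\omega)$ of integral one. Then $v$ and $f[m]$ have zero mean. It remains to show that $\tq(f[\tilde m])$ takes every antisymmetric value when $\tilde m\in C_c^\infty(\omega\times(0,1))$ has zero spatial mean.

Otherwise there is an antisymmetric $M\ne0$ with $\iint Mx\cdot f[\tilde m]=0$ for all such $\tilde m$. Integrating by parts, we find that
\[
(\nabla U)Mx-MU-P(\Xi Mx)
\]
is independent of $x\in\omega$ at each time. This expression is analytic on the connected set $\R^d\setminus(\overline\omega_0+\Z^d)$, so it is constant there. Its last two terms are periodic. Comparing $x$ with $x+l$ gives $(\nabla U)Ml=0$ on this set for all $l\in\Z^d$. This contradicts Lemma~\ref{return}(3).
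\end{proof}

\subsection{Linearization at nearby trajectories}
Let $\st{\cdot}_k$ be the Sobolev norm of order $k$ on $\Omega\times(0,1)$.

\begin{lmm}\label{near}
There are $\rho>0$ and a compact set $\Sigma\subset\omega\times(0,1)$ with the following property. Let $\theta\ge1$ and $\delta\ge0$. Let $z$ and $r$ be smooth, with values in $\V^2$ and $\X$ respectively, and assume
\[
|z-z_*|_2\le\rho,\qquad|z|_{k+2}\le M_k\theta^k,\qquad\st r_k\le M_k\theta^k\delta\qquad(k\ge0).
\]
Then there are an $\X$-valued $w$ and an admissible $c$ supported in $\Sigma$ such that
\[
\mathcal L_zw=r+\hat c,\qquad w(0)=w(1)=0,\qquad\st{(w,c)}_k\le C_k\theta^k\delta.
\]
The constants $C_k$ depend on $(M_j)$, but not on $\theta,\delta,z,r$.
\end{lmm}
\begin{proof}
\emph{Step 1. Energy estimates.} Put $\|g\|_{k,\theta}=\sum_{j\le k}\theta^{k-j}\|g\|_j$. Let $\kappa\ge0$ be a fixed smooth function with $(\partial_t+z^\pm\cdot\nabla)\kappa\le0$ for both signs. Apply $k+1$ spatial derivatives to \eqref{lin} and use the weight $\kappa^2$. The transport term has a good sign and leaves no boundary term. By \eqref{comm},
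\[
\|\kappa\nabla^{k+1}QF\|_0\le C_k(\|\kappa\nabla^{k+1}F\|_0+\|F\|_k).
\]
In the Leibniz expansions, a derivative of $w$ of order $j\le k$ is multiplied by a derivative of $z$ of order at most $k+2-j$. Therefore
\begin{equation}\label{weighted}
\frac d{dt}\|\kappa\nabla^{k+1}w\|_0\le C_k\big(\|\kappa\nabla^{k+1}w\|_0+\|w\|_{k,\theta}+\|\mathcal L_zw\|_{k+1}\big).
\end{equation}
For $\kappa=1$ this holds in both time directions. Together with the $L^2$ estimate, it gives by induction
\begin{equation}\label{energy}
\sup_t\|w\|_{k,\theta}\le C_k\Big(\|w(t_0)\|_{k,\theta}+\int_0^1\|\mathcal L_zw\|_{k,\theta}\,dt\Big),\qquad t_0\in\{0,1\}.
\end{equation}
We take $\rho\le1$. For $k=0$ the constants involve $z$ only through $|z|_2$, so they do not depend on $\rho$ or $(M_j)$.

\emph{Step 2. Control up to a smoothing error.} For $g\in\X$, solve $\mathcal L_zw_i=0$ with $w_i(0)=\mathcal C_{\chi_i}g$, where $\mathcal C_{\chi_i}$ acts on both components. Then
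\[
\mathcal T_z\sum_i\beta_i'w_i=g-\Pi g.
\]
Let $\varphi_i$ be transported by $U$, with $\varphi_i(0)=0$ on $\supp\chi_i$ and $\varphi_i(0)=1$ outside $O_i$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1/2,\infty)$. For small $\rho$, the weight $\kappa_i=\psi(\varphi_i-t/2)$ is allowed in \eqref{weighted}. It vanishes initially on $\supp w_i(0)$, and equals $1$ outside $\omega_0$ for $t\in I_i$.

Fix $\zeta\in C_c^\infty(\omega)$ with $\zeta=1$ on $\omega_0$. By \eqref{weighted}, \eqref{energy} and \eqref{comm},
\begin{equation}\label{gain}
\|w_i(t)-\mathcal C_\zeta w_i(t)\|_{k+1}\le C_k\|g\|_{k,\theta}\qquad(t\in I_i).
\end{equation}
Define $c^1g=(f,E)$ by
\[
f=\frac12\sum_i\beta_i'\,\mathcal C_\zeta(w_i^++w_i^-),\qquad E=\frac12\sum_i\beta_i'\,\zeta\mathcal G(w_i^+-w_i^-).
\]
This control contributes $\sum\beta_i'\mathcal C_\zeta w_i$ to the equation. In case (T), $f$ has zero mean. We then arrange $\tq(f)=0$ by subtracting a combination of finitely many fixed forces of zero mean, with coefficients that are linear in $g$ and bounded by $C\|g\|_0$. By \eqref{gain}, \eqref{energy} and \eqref{weighted} with $\kappa=1$, the error $K_1g=g-\mathcal T_z\widehat{c^1g}$ satisfies
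\begin{equation}\label{smooth}
\|K_1g\|_{k+1}\le C_k\|g\|_{k,\theta}.
\end{equation}

\emph{Step 3. Making the error small.} By \eqref{smooth} with $k=0$ and Rellich's theorem, there is a finite-dimensional subspace $\X_0\subset\X$, independent of $z$, whose $L^2$-orthogonal projection $\Pi_0$ satisfies
\[
\|(I-\Pi_0)K_1g\|_0\le\tfrac14\|g\|_0.
\]
Lemma~\ref{ref} gives a linear map $c^0$ from $\X_0$ to admissible controls with $\mathcal T_{z_*}\widehat{c^0g}=g$. The $L^2$ estimate for the difference of two solutions gives $\|(\mathcal T_z-\mathcal T_{z_*})\widehat{c^0g}\|_0\le C\rho\|g\|_0$. Put $c^2=c^1+c^0\Pi_0K_1$. Its error is
\[
K_2g:=g-\mathcal T_z\widehat{c^2g}=(I-\Pi_0)K_1g+(\mathcal T_{z_*}-\mathcal T_z)\widehat{c^0\Pi_0K_1g}.
\]
For small $\rho$ we have $\|K_2g\|_0\le\frac12\|g\|_0$. Moreover, $K_2$ satisfies \eqref{smooth}.

Let $g_0=-\mathcal T_zr$ and $g_{j+1}=g_0+K_2g_j$. This sequence converges in $L^2$. By \eqref{energy}, \eqref{smooth} and induction on $k$, we have $\sup_j\|g_j\|_k\le C_k\theta^k\delta$. Its limit $g$ thus lies in $\X$, and $c=c^2g$ satisfies $\mathcal T_z(r+\hat c)=0$. The support of $c$ lies in a fixed compact set. The spatial derivatives of $w_i$ and $w$ are bounded by \eqref{energy}. By the equations, each time derivative costs one more factor $\theta$.
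\end{proof}

\subsection{The nonlinear problem}
\begin{proof}[Proof of Proposition~\ref{local}]
Let $s=d+2$, so that $|\cdot|_{k+2}\le C_k\st{\cdot}_{k+s}$. Let $\theta_{q+1}=\theta_q^{3/2}$ with $\theta_0$ large. Extension, frequency truncation and projection onto $\X$ give operators $\mathcal S_q$ on $\X$-valued functions with
\[
\st{\mathcal S_qw}_{k+j}\le C_{k,j}\theta_q^j\st w_k,\qquad\st{w-\mathcal S_qw}_k\le C_{k,j}\theta_q^{-j}\st w_{k+j}.
\]
Start from $c_0=(f_*,0)$ and
\[
z_0^\pm=U+\epsilon(1-t)(u_0\pm H_0)+\epsilon t(u_1\pm H_1).
\]
Write $\Phi_q=\Phi(z_q,c_q)$ and $\delta_q=\st{\Phi_q}_0$. Then $\Phi_0$ is $\X$-valued and $\delta_0\le C\epsilon$.

Given $(z_q,c_q)$, let $y_q=(I-\mathcal S_q)(z_q-z_0)$. Apply Lemma~\ref{near} with $z=z_q-y_q$, $r=-\mathcal S_q\Phi_q$, $\theta=\theta_q$ and $\delta=\delta_q$. Add the resulting $(w,c)$ to $(z_q,c_q)$. The end points are unchanged, and
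\[
\Phi_{q+1}=(I-\mathcal S_q)\Phi_q+\mathcal B(y_q,w)+\mathcal B(w,y_q)+\mathcal B(w,w).
\]
The lemma applies with a fixed sequence $(M_k)$ as long as $\epsilon$ and $\st{z_q-z_0}_s$ stay below a fixed threshold.

Put $a=4s+2$ and suppose that $\delta_j\le\theta_j^{-a}$ for $j\le q$. Then $\st{z_q-z_0}_s\le C\sum_j\theta_j^{s-a}$, which is below the threshold for large $\theta_0$. Summing the increments and using the product estimate in Sobolev spaces, we also get
\[
\st{(z_q-z_0,c_q-c_0)}_k\le C_k\theta_q^{2k/3},\qquad\st{\Phi_q}_k\le C_k\theta_q^{2(k+1)/3}.
\]
Hence, for every $k\ge1$,
\begin{equation}\label{newton}
\delta_{q+1}\le C_k\theta_q^{1-k/3}+C\theta_q^{2s}\delta_q^2,
\end{equation}
with constants independent of $q$, $\theta_0$ and $\epsilon$. Since $2a-2s=\frac32a+1$, we obtain $\delta_{q+1}\le\theta_{q+1}^{-a}$ for large $\theta_0$. We fix such a $\theta_0$, and then take $\epsilon$ so small that $\delta_0\le\theta_0^{-a}$.

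If $\delta_q=O(\theta_q^{-b})$ for some $b\ge a$, then \eqref{newton} gives $\delta_q=O(\theta_q^{-b-2/3})$. Thus $\delta_q$ decays faster than every power of $\theta_q$. It follows that $(z_q,c_q)$ converges in $C^\infty$ to a zero of $\Phi$ with the required end points and an admissible control.
\end{proof}

\section{Proof of the replacement theorem}\label{sec5}
\subsection{Localization}
We first fix the directions of the waves. Let $o_1,\dots,o_d$ be an orthonormal basis whose last components have distinct nonzero moduli. For a symmetric matrix $M$, put $M_{ik}=o_i\cdot Mo_k$. Then
\[
M=\sum_{i<k}\sum_\pm\Big(\frac{\tr M}{2d^2}\pm\frac{M_{ik}}2\Big)(o_i\pm o_k)^{\otimes2}+\sum_i\Big(M_{ii}-\frac{d-1}{d^2}\tr M\Big)o_i^{\otimes2}.
\]
Write this as $M=\sum_{j=1}^{d^2}\hat\ell_j(M)\,\hat e_j\otimes\hat e_j$. The linear forms satisfy $\hat\ell_j(I)>0$, and the last components $\hat e_{j,d}$ are nonzero. Put
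\[
k_j=j\,(1,0,\dots,0,-\hat e_{j,1}/\hat e_{j,d}),
\]
so that $k_j\perp\hat e_j$.

In coordinates \eqref{flat}, the matrix $J=\partial y/\partial x$ depends only on $y'$. Set $e_j=J^{-1}\hat e_j$, $\xi_j=J^{\sf T}k_j$ and $\ell_j(M)=\hat\ell_j(JMJ^{\sf T})$. Then
\begin{equation}\label{decomp}
M=\sum_j\ell_j(M)\,e_j\otimes e_j,\qquad e_j\cdot\xi_j=0,\qquad\xi_j=\nabla(k_j\cdot y).
\end{equation}
Fix $\gamma_*\in(0,1)$ such that all $\ell_j(M)$ have a positive lower bound when $|\nabla\gamma|\le\gamma_*$ and $|M-I|\le\gamma_*$.

By a partition of unity, $R$ is a finite sum of stresses supported in boxes $K\subset\omega$, with $\sup|\nabla\gamma|\le\gamma_*$ for the wall boxes. They can be removed one after another, since
\begin{equation}\label{add}
\mathcal N_{u,H}(Z+Z')=\mathcal N_{u,H}(Z)+\mathcal N_{u+v,H+b}(Z').
\end{equation}
We may thus assume $\supp R\subset\mathcal Q^0$, where
\[
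\mathcal Q^\sigma=K^\sigma\times[t_0-\sigma,t_1+\sigma],\qquad\mathcal Q^{2\sigma_*}\subset\omega\times(0,T)
\]
for some $\sigma_*>0$. After cutting off $u$ and $H$ outside $\mathcal Q^{\sigma_*}$, we work on $\{y_d\ge0\}\times\R$. If $K$ is interior, we take $\gamma=0$ and place $K^{2\sigma_*}$ in $\{y_d>0\}$. In that case we require of all perturbations that
\begin{equation}\label{zero}
\int\Psi(x,t)\,dx=0\qquad\text{for all }t.
\end{equation}
By \eqref{angular}, which holds for every $\nu$, Lemma~\ref{antidiv} then applies to $\dv R+\mathcal N_{u,H}(Z)$.

The following proposition is one step of the iteration. Its essential feature is that the frequency $\Lambda^5$ of the perturbation does not depend on the accuracy $N$.

\begin{prpstn}\label{step}
Fix a sequence $(M_k)$. For every integer $N\ge1$ there are constants $\Lambda_N^*$ and $C_{N,k}$ with the following property. Let $\Lambda\ge\Lambda_N^*$, $0<\delta\le\Lambda$ and $0\le\sigma\le\sigma_*-2\Lambda^{-1/2}$. Let $u,H,R$ be smooth, with $R$ symmetric and supported in $\mathcal Q^\sigma$, and assume
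\[
|(u,H)|_k\le M_k\Lambda^{k+1},\qquad|R|_k\le M_k\delta^2\Lambda^k\quad(k\ge0),\qquad|R|_0\le\gamma_*\delta^2.
\]
Then there is a perturbation $Z$ supported in $\mathcal Q^{\sigma+2\Lambda^{-1/2}}$ such that
\[
|Z|_k\le C_{N,k}\,\delta\Lambda^{5k+1}\quad(k\ge0),\qquad|\dv R+\mathcal N_{u,H}(Z)|_1\le C_{N,0}\Lambda^{-N}.
\]
\end{prpstn}

\subsection{Convergence of the iteration}
\begin{proof}[Proof of Theorem~\ref{thmR}, assuming Proposition~\ref{step}]
Let $\Lambda_0$ be large. Put $\Lambda_{q+1}=\Lambda_q^{20}$ and $\sigma_q=3\sum_{j<q}\Lambda_j^{-1/2}<\sigma_*$. Extension and convolution with a Schwartz kernel, whose Fourier transform equals $1$ near the origin, give operators $\mathcal S_q$ with
\[
|\mathcal S_qg|_k\le C_k\Lambda_q^k|g|_0\quad(k\ge0),\qquad|g-\mathcal S_qg|_2\le C_k\Lambda_q^{2-k}|g|_k\quad(k\ge2).
\]
Let $\zeta_q$ be a cutoff at scale $\Lambda_q^{-1/2}$, equal to $1$ on $\mathcal Q^{\sigma_q}$ and supported in $\mathcal Q^{\sigma_q+\Lambda_q^{-1/2}}$.

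Start from $Z_0=0$. Given $Z_q=(\Psi_q,A_q,\pi_q)$ supported in $\mathcal Q^{\sigma_q}$, put
\[
u_q=u+\dv\Psi_q,\quad H_q=H+\dv A_q,\quad f_q=\dv R+\mathcal N_{u,H}(Z_q),\quad R_q=\mathcal Rf_q.
\]
If $f_q=0$ we are done. Otherwise let $\delta_q^2=C_*|f_q|_1$, where the fixed constant $C_*$ ensures $|\zeta_q\mathcal S_qR_q|_0\le\gamma_*\delta_q^2$. Suppose that
\begin{equation}\label{ind}
\delta_q\le\Lambda_q,\qquad|(u_q,H_q)|_0\le\Lambda_q.
\end{equation}
Then $(\mathcal S_qu_q,\mathcal S_qH_q,\zeta_q\mathcal S_qR_q)$ satisfies the hypotheses of Proposition~\ref{step} with $\Lambda=\Lambda_q$ and $\delta=\delta_q$. The sequence $(M_k)$ depends only on $\mathcal R$ and on the constants of the smoothing operators and cutoffs.

We apply the proposition with $N=N_q$, the largest integer $N\le\Lambda_q$ such that
\[
\Lambda_N^*\le\Lambda_q,\qquad\max_{k\le N}C_{N,k}\le\Lambda_q.
\]
For large $\Lambda_0$ we have $N_q\ge1$, and $N_q\to\infty$. Distinguishing the cases $k\le N_q$ and $k>N_q$, we see that $C_{N_q,k}\le C_k\Lambda_q$. Here and below, $C_k$ is independent of $q$ and $\Lambda_0$. Call the resulting perturbation $Z_{q+1}-Z_q$. It satisfies
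\begin{equation}\label{incr}
|Z_{q+1}-Z_q|_k\le C_k\delta_q\Lambda_q^{5k+2}.
\end{equation}

If \eqref{ind} holds at all steps before $q$, summation gives $|Z_q|_k\le C_k\Lambda_q^{(5k+3)/20}$. By \eqref{N} and Lemma~\ref{antidiv},
\begin{equation}\label{high}
|(u_q,H_q)|_0\le C\Lambda_q^{2/5},\qquad|(u_q,H_q,R_q)|_k\le C_k\Lambda_q^{k/4+2}.
\end{equation}
By \eqref{add}, $f_{q+1}$ is the error in Proposition~\ref{step} plus the divergence of two kinds of terms. The first is $\zeta_q(I-\mathcal S_q)R_q$. The others are products of $(I-\mathcal S_q)(u_q,H_q)$ with the fields generated by $Z_{q+1}-Z_q$. By \eqref{incr}, these fields have $C^2$ norm at most $C\Lambda_q^{18}$. Using \eqref{high}, we obtain for every $k\ge2$
\begin{equation}\label{err}
|f_{q+1}|_1\le\Lambda_q^{1-N_q}+C_k\Lambda_q^{22-3k/4}.
\end{equation}

For large $\Lambda_0$, \eqref{ind} holds at $q=0$. It propagates by \eqref{high} and by \eqref{err} with $k=30$. Since $N_q\to\infty$ and $k$ is arbitrary, \eqref{err} shows that $\delta_q$ decays faster than every power of $\Lambda_q$. By \eqref{incr}, $Z_q$ converges in every $C^k$ to a perturbation $Z$ supported in $\mathcal Q^{\sigma_*}$. As $f_q\to0$, we have $\dv R+\mathcal N_{u,H}(Z)=0$.
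\end{proof}

\subsection{Proof of Proposition~\ref{step}: oscillating errors}
Put
\[
\lambda=\Lambda^2,\qquad\mu=\Lambda^5,\qquad L=N+9.
\]
From now on, constants may depend on $N$, $(M_k)$, $\nu$ and the box, but not on $\Lambda,\delta,\sigma,u,H,R$. We assume that $\Lambda$ is large in terms of finitely many of these constants; this defines $\Lambda_N^*$.

Let $\zeta$ and $\tilde\zeta$ be cutoffs at scale $\Lambda^{-1/2}$ with values in $[0,1]$. We require $\zeta=1$ on $\mathcal Q^\sigma$, $\tilde\zeta=1$ near $\supp\zeta$, and $\supp\tilde\zeta\subset\mathcal Q^{\sigma+2\Lambda^{-1/2}}$. To avoid dividing by a vanishing amplitude, we use the positive weight
\[
\chi=\delta\Lambda^{-L(1-\zeta)}.
\]
It equals $\delta$ on $\supp R$ and $\delta\Lambda^{-L}$ outside $\supp\zeta$. It satisfies $|\partial^\beta\chi|\le C_\beta\Lambda^{|\beta|}\chi$.

A \emph{profile} is a real trigonometric polynomial $F=\sum_mF_m(y,t)e^{im\vartheta}$ whose degree is bounded in terms of $N$. Its mean is $\langle F\rangle=F_0$. It defines a function through the substitution
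\[
\vartheta=\lambda y_1+\mu t,
\]
and differential operators act on profiles by the chain rule. For a positive function $\varrho$, we write $F=\cO(\varrho)$ if
\[
|\partial_{y',t}^\beta\partial_{y_d}^jF_m|\le C_{\beta,j}\,\varrho\,\Lambda^{|\beta|}\lambda^j\qquad\text{for all }\beta,j,m.
\]
Thus the coefficients may oscillate, or form boundary layers, in the variable $y_d$. These bounds multiply under products. A spatial derivative costs a factor $\lambda$, and a time derivative costs a factor $\mu$.

\begin{lmm}\label{osc}
There is a linear map $\mathcal P\colon F\mapsto(\Psi,\pi)$ between profiles of zero mean, with $\Psi$ antisymmetric and $\Psi n=0$ on $\{y_d=0\}$, which has the following property. If $F=\cO(\varrho)$ with $\varrho=\chi\Lambda^l$ and $l\in\Z$, then $\Psi=\cO(\varrho/(\lambda\mu))$, $\pi=\cO(\varrho/\lambda)$ and
\[
(\partial_t-\nu\Delta)\dv\Psi+\nabla\pi-F=\cO(\varrho\Lambda^{-L}).
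\]
\end{lmm}
\begin{proof}
It suffices to obtain the error $\cO(\varrho/\Lambda)$, since the construction can then be applied to the error repeatedly, $L$ times in all.

Fix a mode $m\ne0$. Let $X=\lambda y_d$ and $\eta=\nabla y_d=(-\nabla\gamma,1)$. Write $m\mathbf e_1=h+c\eta$ with $h\perp\eta$. The quantities $\eta,h,c$ depend only on $y'$, and $s=|h|/|\eta|\ge1/2$. On the coefficient of $e^{im\vartheta}$, the operator $\lambda^{-1}\nabla$ acts as $D+\lambda^{-1}(\nabla_{y'},0)$, where
\[
D=ih+\eta(\partial_X+ic).
\]
We seek a decomposition
\begin{equation}\label{frozen}
F_m=g+D\varphi,\qquad D\cdot g=0,\qquad\eta\cdot g|_{X=0}=0.
\end{equation}
With $\alpha=|\eta|^{-2}D\cdot F_m$ and $\alpha_0=|\eta|^{-2}\eta\cdot F_m|_{X=0}$, this amounts to
\[
((\partial_X+ic)^2-s^2)\varphi=\alpha,\qquad(\partial_X+ic)\varphi|_{X=0}=\alpha_0.
\]
A solution is
\[
\varphi=-\frac1{2s}\int_0^\infty e^{-ic(X-Y)}\big(e^{-s|X-Y|}+e^{-s(X+Y)}\big)\alpha(Y)\,dY-\frac{\alpha_0}se^{-(s+ic)X}.
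\]
At fixed $(y',t)$ we have $\varrho(Y)\le\varrho(X)e^{C|X-Y|/\Lambda}$. For large $\Lambda$ the exponential kernels absorb this factor. They also absorb the polynomials produced by derivatives in $y'$. This bounds all $(y',t)$-derivatives of $\varphi$ and $\partial_X\varphi$. Higher derivatives in $X$ follow from the equation. Hence $\varphi,g=\cO(\varrho)$.

Now set
\[
\pi_m=\frac\varphi\lambda,\qquad\Psi_m=-\frac{g\wedge h}{\lambda\mu m|h|^2}.
\]
By \eqref{frozen} and $h\perp\eta$, we have $\Psi_m\eta=0$ at $X=0$. Since $h\cdot D=i|h|^2$ and $D\cdot g=0$,
\[
(\dv\Psi)_m=\frac g{i\mu m}+\cO\Big(\frac\varrho{\mu\Lambda}\Big).
\]
Therefore $(\partial_t\dv\Psi)_m=g+\cO(\varrho/\Lambda)$. Moreover, $(\nabla\pi)_m=D\varphi+\cO(\varrho/\Lambda)$ and $\Delta\dv\Psi=\cO(\varrho\lambda^2/\mu)=\cO(\varrho/\Lambda)$. The formulas for $m$ and $-m$ are conjugate, so the resulting profiles are real.
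\end{proof}

\subsection{Proof of Proposition~\ref{step}: construction of the perturbation}
\emph{Step 1. Magnetic waves.} Put $W_j=|\xi_j|^{-2}e_j\wedge\xi_j$ and $\phi_j=j\vartheta+\lambda k_{j,d}y_d$. By \eqref{decomp}, $\nabla\phi_j=\lambda\xi_j$ and $W_j\xi_j=e_j$. For real amplitudes $a=(a_j)$ independent of $\vartheta$, define
\[
A[a]=\frac{\sqrt2}\lambda\sum_ja_jW_j\sin\phi_j,\qquad r_j[a]=\frac1\lambda\dv(a_jW_j).
\]
Then
\[
b[a]:=\dv A[a]=\sqrt2\sum_j\big(a_je_j\cos\phi_j+r_j[a]\sin\phi_j\big).
\]
The fields $u$ and $H$ do not depend on $\vartheta$. So, for a profile $v$ of zero mean,
\begin{equation}\label{mean}
\begin{gathered}
\langle S(v,b[a])\rangle=\Theta(v,a)-\sum_ja_j^2\,e_j\otimes e_j,\\
\Theta(v,a):=\langle v\otimes v\rangle-\sum_jr_j[a]\otimes r_j[a].
\end{gathered}
\end{equation}

\emph{Step 2. The inner iteration.} Let $v^0=0$ and
\[
a_j^0=\ell_j(\chi^2I+R)^{1/2}=\chi\,\ell_j(I+\delta^{-2}R)^{1/2}.
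\]
Then $a_j^0/\chi$ is bounded from below, $a^0=\cO(\chi)$ and $\nabla a^0=\cO(\Lambda\chi)$. In particular, $r_j[a^0]=\cO(\chi/\Lambda)$. For $0\le i<L$, write $S^i=S(v^i,b[a^i])$ and $\Theta^i=\Theta(v^i,a^i)$, and define
\begin{equation}\label{inner}
\begin{gathered}
a_j^{i+1}=\ell_j(\chi^2I+R+\Theta^i)^{1/2},\\
(\Psi^{i+1},\pi^{i+1})=-\mathcal P\dv(S^i-\langle S^i\rangle),\qquad v^{i+1}=\dv\Psi^{i+1}.
\end{gathered}
\end{equation}
We claim that these are well defined and that
\begin{equation}\label{diff}
(a^{i+1}-a^i,\ v^{i+1}-v^i)=\cO(\chi\Lambda^{-i-1}).
\end{equation}

Assume this for all indices below $i$. Then $a^i-a^0$, $r_j[a^i]$ and $v^i$ are $\cO(\chi/\Lambda)$. Recall that $u,H=\cO(\Lambda)$ and $\chi\le\Lambda$. With the convention $\Theta^{-1}=S^{-1}=0$, it follows that
\begin{equation}\label{sizes}
\begin{aligned}
\Theta^i&=\cO(\chi^2\Lambda^{-2}),&\Theta^i-\Theta^{i-1}&=\cO(\chi^2\Lambda^{-i-1}),\\
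S^i&=\cO(\chi\Lambda),&S^i-S^{i-1}&=\cO(\chi\Lambda^{1-i}).
\end{aligned}
\end{equation}
For large $\Lambda$, the radicand in \eqref{inner} is therefore comparable to $\chi^2$, and
\[
a_j^{i+1}-a_j^i=\frac{\ell_j(\Theta^i-\Theta^{i-1})}{a_j^{i+1}+a_j^i}=\cO(\chi\Lambda^{-i-1}).
\]
By Lemma~\ref{osc},
\[
v^{i+1}-v^i=\cO(\chi\Lambda^{1-i}\lambda/\mu)=\cO(\chi\Lambda^{-i-2}).
\]
This proves \eqref{diff}, and hence \eqref{sizes} for all $i\le L$.

Let $Z^\sharp=(\Psi^L,A[a^L],\pi^L+\chi^2)$. Its three components are $\cO(\chi\Lambda^{-4})$, $\cO(\chi\Lambda^{-2})$ and $\cO(\chi\Lambda)$. By \eqref{decomp}, \eqref{mean} and \eqref{inner},
\[
R+\chi^2I+\langle S^L\rangle=\Theta^L-\Theta^{L-1}.
\]
Thus the mean of $\dv R+\mathcal N_{u,H}(Z^\sharp)$ is $\dv(\Theta^L-\Theta^{L-1})$. By Lemma~\ref{osc}, its oscillating part is that of $\dv(S^L-S^{L-1})$, up to $\cO(\chi\Lambda^{3-L})$. By \eqref{sizes}, we conclude that
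\begin{equation}\label{final}
\dv R+\mathcal N_{u,H}(Z^\sharp)=\cO(\delta\Lambda^{3-L}).
\end{equation}

\emph{Step 3. Cutting off.} Let $Z=\tilde\zeta Z^\sharp$. Near $\supp\zeta$ nothing changes. Outside $\supp\zeta$ we have $R=0$, and each term of $\mathcal N_{u,H}(Z)$ is $\cO(\chi\Lambda^3)$ with $\chi=\delta\Lambda^{-L}$. Hence \eqref{final} holds for $Z$ as well. After the substitution for $\vartheta$, every derivative costs at most a factor $\mu$. Thus
\[
|Z|_k\le C_{N,k}\delta\Lambda^{5k+1},\qquad|\dv R+\mathcal N_{u,H}(Z)|_1\le C\delta\Lambda^{8-L}\le C\Lambda^{-N}.
\]

For an interior box it remains to ensure \eqref{zero}. The profile $\Psi$ has zero mean and compactly supported coefficients. Each integration by parts in $y_1$ gains a factor $\Lambda/\lambda$, so
\[
\Big|\partial_t^k\int\Psi\,dx\Big|\le C_{k,l}\,\delta\mu^k\Lambda^{-l}\qquad\text{for all }k,l.
\]
Replace $\Psi$ by $\Psi-\phi\int\Psi\,dx$, where $\phi$ is a fixed smooth function supported in $K$ with integral one. Taking $l$ large in terms of $N$, we see that both estimates persist. This completes the proof of Proposition~\ref{step}, and with it the proofs of Theorems~\ref{thmW}, \ref{thmT} and~\ref{thmR}.\qed

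\end{document}
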